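# The worst-case cost of goal-oriented inference in black-box Bayesian nonlinear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-conditioned linear–Gaussian inverse problem with known mode, the posterior of a scalar linear quantity of interest (QoI) can be computed at a cost independent of the parameter dimension $n$. We prove that, in the worst case, this advantage disappears under arbitrarily weak nonlinearity. Cost is the number of evaluations of the negative log-posterior and its gradient. First, suppose that the mode is known and that the Hessian is everywhere within a fixed $\eta>0$ of the identity. For large $n$, predicting the posterior mean of one coordinate to any fixed tolerance requires more than $(\log n)^{(\log\log n)/50}$ exact evaluations, even for adaptive randomized algorithms. In particular, no polylogarithmic algorithm exists. Second, any finite-precision algorithm that predicts a scalar QoI on weakly coupled direct sums of problems from a given family yields a sampler for the entire posterior of each problem in that family. This conversion is nonconstructive and enlarges the dimension, but it needs no convexity and no additional evaluations.

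## 1. Introduction

The solution of a Bayesian inverse problem is a probability distribution over parameters that are often very numerous. Its user may need only one number, such as the temperature at a critical location. Goal-oriented inference aims to compute that number without characterizing all the parameters. This paper asks how much can be saved in this way when the forward model is nonlinear.

We consider posteriors on $\mathbb R^n$ of the form
$$\pi_V(dx)\propto e^{-V(x)}\,dx,\qquad V(x)=\tfrac12|x|^2+\Phi(x),\tag{1.1}$$
where the Gaussian prior has been whitened and $\Phi$ is the negative log-likelihood. Evaluating $V$ and $\nabla V$ at one point typically takes one forward and one adjoint solve. The QoI is the first coordinate, $Z=X_1$, of $\boldsymbol X\sim\pi_V$.

For quadratic $\Phi$, Spantini, Cui, Willcox, Tenorio and Marzouk [14] derived optimal approximations of the posterior of the QoI that never form the posterior of the parameters. They left open the treatment of nonlinear forward operators. They also observed that it was not understood how non-Gaussian inference algorithms could use a goal to avoid full inference. An offline–online strategy appears in [12], and gradient-based bounds for nonlinear dimension reduction appear in [6, 16]. Under structural assumptions such as sparse interactions, low-dimensional marginals of the unadjusted Langevin algorithm converge much sooner than its joint law [7]. These results leave room for a general method whose cost is governed by the goal.

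We show that, for black-box algorithms and worst-case likelihoods, no such method exists. Theorem 2.2 gives a superpolylogarithmic lower bound for a rough prediction of $Z$, even when $\nabla^2\Phi$ is uniformly small. Theorem 2.4 shows that a finite-precision predictor can be turned into a full posterior sampler, in a smaller dimension, with the same number of evaluations.

The closest earlier results concern full sampling. Chewi et al. [8] proved lower bounds for Gaussian targets that are logarithmic in $n$ at fixed condition number. For Hessians between $I$ and $2I$ and a known minimizer, the preprint [13] gives an upper bound $n^{o(1)}$ and a lower bound $\Omega(\log n)$, again on Gaussian targets. Gaussian targets with known mode give no lower bound for our task, since their mean is their mode. Zhou and Suzuki [17] take up the question of whether polylogarithmic sampling cost persists beyond the Gaussian case. Corollary 2.3 shows that it does not. We have not compared this corollary in detail with their results and claim no priority for it; our contribution concerns scalar goals.

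Section 2 states the results, and Section 3 explains the lower bound through a simple example. Section 4 lists some open questions. Appendix A constructs the hard problems, and Appendix B contains the remaining proofs.

## 2. Theory

### 2.1. Cost and accuracy criteria

A *potential* is a $C^2$ function $V$ with $V(0)=0$, $\nabla V(0)=0$ and $e^{-V}$ integrable. For $0<\eta<1$, let $\mathcal V_n(\eta)$ be the set of potentials on $\mathbb R^n$ such that
$$\|\nabla^2V(x)-I\|\le\eta\qquad\text{for all }x,\tag{2.1}$$
where $\|\cdot\|$ is the operator norm. These posteriors are strongly log-concave, and their mode is the origin.

An *evaluation* returns $(V(x),\nabla V(x))$ at a point chosen by the algorithm. Algorithms may be adaptive and randomized, and may perform arbitrary measurable computations. Their cost is the maximum number of evaluations in a run. An algorithm *$a$-predicts* the QoI on a family of potentials if, for every member $V$, its output $\widehat z$ satisfies
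$$\mathbb P\big(|\widehat z-\mathbb E_{\pi_V}Z|\le a\big)\ge 3/4.\tag{2.2}$$

This is a weak requirement. If $\eta\le1/2$, the Brascamp–Lieb inequality gives $\operatorname{Var}Z\le2$. By Chebyshev's inequality, one sample with total variation error $1/10$ is then a $5$-prediction.

### 2.2. The linear case and a naïve approximation

Let $V(x)=x^\top Ax/2$ belong to $\mathcal V_n(\eta)$. Then $Z$ is centered Gaussian with variance $\sum_{k\ge0}e_1^\top(I-A)^ke_1$. Each term costs one evaluation, so $O_\eta(\log(1/\varepsilon))$ evaluations determine this variance to accuracy $\varepsilon$ in any dimension.

For a nonlinear problem, one might linearize at the mode and proceed in the same way. The next lemma shows that the QoI can depend on a part of the likelihood that is visible only near the bulk of the posterior. It adapts the hidden-bump argument of numerical integration [2].

**Lemma 2.1 (A goal that detects the posterior bulk).** *For all $a,\eta>0$ there are $c>0$ and a bounded smooth odd function $s$ with the following property. Let $U$ be a potential on $\mathbb R^N$, and let $\psi\in C^2(\mathbb R^N;[0,1])$ satisfy*
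$$\psi(0)=0,\qquad \pi_U(\psi=1)\ge0.99,\qquad |\nabla\psi|\le c,\qquad\|\nabla^2\psi\|\le c.$$
*Define*
$$V_0(z,x)=\tfrac12z^2+U(x),\qquad V_1(z,x)=V_0(z,x)-s(z)\psi(x).\tag{2.3}$$
*Both are potentials, and $\|\nabla^2V_1-\nabla^2V_0\|\le\eta$. If an algorithm $a$-predicts the QoI on $\{V_0,V_1\}$, then its run on $V_0$ evaluates a point with $\psi(x)>0$ with probability at least $1/2$.*

### 2.3. The cost of predicting a scalar QoI

The following theorem is the main result of the paper. Like all results in this section, it is proved in Appendix B.

**Theorem 2.2 (Superpolylogarithmic cost of a scalar goal).** *Fix $a>0$ and $0<\eta<1$. For all sufficiently large $n$, every algorithm that $a$-predicts the QoI on $\mathcal V_n(\eta)$ costs more than*
$$\exp\Big(\tfrac1{50}(\log\log n)^2\Big)=(\log n)^{(\log\log n)/50}\tag{2.4}$$
*exact evaluations. This remains true for the subclass of potentials that equal $|x|^2/2$ near the origin.*

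On the hard problems, linearization at the mode finds no data-informed direction at all. Nevertheless, one rough prediction costs more than any fixed power of $\log n$.

**Corollary 2.3 (Sampling).** *Fix $\kappa>1$, and consider potentials with $I\preceq\nabla^2V\preceq\kappa I$. For all sufficiently large $n$, sampling the first coordinate of $\pi_V$ with total variation error $1/10$ costs more than (2.4). The same therefore holds for sampling $\pi_V$.*

For $\eta\le1/3$ and $a\ge5$, rescaling the sampler of [13] gives a predictor of cost $n^{o(1)}$. In that range, the optimal cost is thus superpolylogarithmic and subpolynomial.

### 2.4. From prediction to full inference

An algorithm has *finite precision* if there is a $\tau>0$ such that its queries have norm at most $1/\tau$ and its guarantee holds whenever the answers have errors of size at most $\tau$. The errors may depend on the history. The number $\tau$ may be arbitrarily small and may depend on the dimension.

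Let $\mathcal F$ be any family of potentials on $\mathbb R^n$ whose gradients have a common Lipschitz constant. Let $\mathcal F^m(\eta)$ consist of the potentials
$$\tfrac12z^2+\sum_{j=1}^mU_j(x_j)+\varphi(z,x_1,\dots,x_m),\tag{2.5}$$
where $U_j\in\mathcal F$ and $\varphi$ is bounded with $\|\nabla^2\varphi\|\le\eta$. Such a problem couples the QoI $z$ weakly to $m$ problems from $\mathcal F$.

**Theorem 2.4 (A predictor yields a full sampler).** *For all $a,\eta>0$ there is $C=C(a,\eta)$ with the following property. Suppose that a finite-precision algorithm $a$-predicts the QoI on $\mathcal F^m(\eta)$ at cost $Q$. Let $B\ge1$ and $0<\varepsilon<1$ satisfy*
$$m\ge C\varepsilon^{-2}\big(B^2+\log(Q+2)\big).\tag{2.6}$$
*Then there is a finite-precision algorithm of cost at most $Q$ whose output $\widehat{\boldsymbol X}$, for every $U\in\mathcal F$, can be coupled with $\boldsymbol X\sim\pi_U$ so that*
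$$\mathbb E\min\{1,\,B|\widehat{\boldsymbol X}-\boldsymbol X|\}\le\varepsilon.\tag{2.7}$$

The distance in (2.7) involves all $n$ coordinates and is not normalized. The dimension $n$ does not appear in (2.6).

**Corollary 2.5 (Total variation).** *Fix $a>0$ and $0<\eta<\eta'<1$. Suppose that finite-precision algorithms $a$-predict the QoI on $\mathcal V_N(\eta')$ at cost $Q(N)$ for all $N$, where $Q$ is nondecreasing and polynomially bounded. Then, for a constant $C$ and every $0<\varepsilon<1$, the posteriors in $\mathcal V_n(\eta)$ can be sampled with total variation error $\varepsilon$ at cost $Q(\lceil Cn^2/\varepsilon^4\rceil)$.*

Thus any lower bound for sampling on these classes transfers to finite-precision prediction, after a polynomial change of dimension.

Using independent copies to turn search into sampling is an idea of Aaronson [1]. Our reduction evaluates only one real copy and simulates the others. Its analysis follows the relative-entropy argument for parallel repetition in [9].

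### 2.5. Computational remarks

Theorem 2.4 uses a minimax argument and does not bound arithmetic work. Theorem 2.2 is asymptotic, and the dimensions required by its proof are far beyond practical sizes. Neither theorem excludes savings from sparsity, spectral decay, bounds on higher derivatives, or averaging over the data.

## 3. Proof-of-concept example

This section gives a formal calculation that motivates the proof of Theorem 2.2. The proof does not rely on it.

Take $U(x)=|x|^2/2+\delta\cos\vartheta(x)$ on $\mathbb R^N$. Here $\vartheta(x)=\sqrt\lambda\,\langle v,x\rangle+\phi$, with a hidden random unit vector $v$ and a random phase $\phi$. For small $\delta$ and large $\lambda$, the posterior mean of $\cos\vartheta$ is close to $-\delta/2$.

Suppose that the output $x_*$ of an algorithm responds with weight $W_s$ to the gradient at its query $x_s$. Put $d_s=|x_*-x_s|/\sqrt N$. To first order in $\delta$,
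$$\mathbb E\cos\vartheta(x_*)=\frac\delta2\,\lambda\sum_sW_s\,e^{-\lambda d_s^2/2}.$$
Continuous Langevin dynamics has $W=-dt$ and $d^2=2t$ at short time lags $t$, and so gets the right value. A discrete algorithm must approximate $1/\lambda$ by a sum of exponentials, a classical problem [4]. Randomizing the distances does not avoid this, because one set of distances must serve all hidden directions.

We amplify this obstruction with a chain of $q$ waves in which only neighbors interact. At order $\delta^q$, a single tree of the Butcher expansion [5] survives. The algorithm must then approximate $1/(\lambda_1\cdots\lambda_q)$ by a sum over paths through its own query points.

We assign $p$ widely separated frequency bands to the chain in the pattern $1,2,1,3,1,2,1,\dots$. Both ends of every coarse step then need their own fine-scale cluster of queries. The cost is multiplied by a power of $\log N$ at each of $p\asymp\log\log N$ levels.

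To make this rigorous for arbitrary algorithms, we add a Gaussian random field that masks the individual waves. Lemma 2.1 then transfers the discrepancy to a scalar QoI.

## 4. Conclusions

In the worst-case black-box setting, a scalar goal does not make nonlinear inference dimension-independent, or even polylogarithmic. For finite-precision algorithms on well-conditioned problems, it is as costly as full sampling, up to a polynomial change of dimension and an arbitrarily small increase in conditioning. Extending the savings of [14] therefore requires more than Hessian bounds.

The exact cost between (2.4) and $n^{o(1)}$ is not determined here. It would also be useful to know which structural assumptions on PDE models restore a dimension-independent cost.

## Appendix A. A family of hard problems

Put $N=n-1$ and $\ell=\log N$. Asymptotic notation refers to $N\to\infty$, and $C$ denotes absolute constants. Set
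$$p=\lfloor\tfrac18\log_2\ell\rfloor,\qquad q=2^p-1,\qquad J=\lceil\ell^{1/4}\rceil,\qquad R=\lfloor\ell^{1/2}\rfloor,$$
$$h=\lceil e^{\sqrt\ell}\rceil,\qquad\delta=h^{-J},\qquad m=\delta^{-20q}.$$
Let $Q$ be the integer part of (2.4). For large $N$,
$$pq=o(J),\qquad Q(2R)^q=h^{o(1)},\qquad m=N^{o(1)},\qquad Q\,(J/R)^{p/2}<1.\tag{A.1}$$
The last relation holds because $\frac p2\log(R/J)\sim(\log\ell)^2/(64\log2)$ and $64\log2<50$. Also, $e^{-h}$ decays faster than every power of $N$.

**Frequencies.** The *level* $l(i)$ of $i\in\{1,\dots,q\}$ is one plus the exponent of $2$ in $i$. Put $\Lambda_l=h^{8(p+1-l)}$ for $0\le l\le p$. A *type* is a vector $\nu\in\{2,\dots,2R\}^q$. It determines
$$\lambda_i=\nu_i\Lambda_{l(i)}\quad(1\le i\le q),\qquad k_i=\sqrt{\lambda_i}\,e_i-\sqrt{\lambda_{i+1}}\,e_{i+1}\in\mathbb R^q\quad(0\le i\le q),$$
where $\lambda_0=\lambda_{q+1}=0$. Then $\sum_{i=0}^qk_i=0$ and $\langle k_{i-1},k_i\rangle=-\lambda_i$. Nonadjacent vectors are orthogonal. Each $|k_i|^2$ is an integer between $h$ and $h^{O(p)}$.

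**Waves.** Create $m$ *blocks* of each type, so that there are $M=N^{o(1)}$ blocks in all. Block $j$ has a standard Gaussian $q\times N$ matrix $\Gamma_j$ and uniform phases $\phi_{j,1},\dots,\phi_{j,q}$, all independent. With $A_j=\Gamma_j/\sqrt N$ and the frequencies of its type, define
$$\vartheta_{j,i}(x)=\langle k_i,A_jx\rangle+\phi_{j,i},\qquad f_j=\delta\sum_{i=1}^q\cos\vartheta_{j,i},\qquad g_j=\cos\sum_{i=1}^q\vartheta_{j,i}.$$
Let $f=\sum_jf_j$, and let $T_\nu$ be the average of $g_j$ over the blocks of type $\nu$. Put
$$\mu=(-\delta/2)^q,\qquad\sigma=|\mu|\delta^{1/4},\qquad\Xi=\sigma^{-2}\sum_\nu(T_\nu-\mu)^2.$$
Note that $\sigma\ge\delta^{2q}$.

**Mask.** Independently of the blocks, let $H=\sum_{\lambda\ge h}H_\lambda$, summed over integers $\lambda$. The $H_\lambda$ are independent centered Gaussian fields with covariances
$$N\lambda^{-5}\exp\big(-\lambda|x-x'|^2/(2N)\big).\tag{A.2}$$
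Let $K$ be the covariance of $H$.

Fix smooth cutoffs $\chi_0,\chi_1$ with values in $[0,1]$. The first equals $1$ on $[1/2,2]$ and vanishes outside $[1/4,4]$. The second equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Define
$$U(x)=\tfrac12|x|^2+\chi_0(|x|^2/N)\,(H+f)(x),\qquad\psi(x)=\chi_0(|x|^2/N)\,\chi_1(\Xi(x)).\tag{A.3}$$

**Lemma A.1 (Regularity and posterior bulk).** *The suprema of $\|\nabla^2U-I\|$, $|\nabla\psi|$ and $\|\nabla^2\psi\|$, and the mass $\pi_U(\psi\ne1)$, all tend to zero in probability.*

*Proof.* With probability $1-o(1)$, the $qM\times N$ matrix obtained by stacking the $A_j$ has all singular values in $[1/2,2]$. Condition on blocks with this property.

*Derivatives.* We have $|f|+|\nabla f|\le N^{o(1)}$ and $\|\nabla^2f\|\le\delta h^{O(p)}$. The first two derivatives of $T_\nu$ are bounded by $h^{O(p)}m^{-1/2}$. Hence those of $\Xi$ and $\psi$ are $o(1)$.

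Let $G$ be a Gaussian field with covariance $e^{-|x-x'|^2/2}$. For $r\le2$, the process $\partial_v^rG(x)$ with $|v|=1$ has bounded variance. Its increments have standard deviation at most $C(|x-x'|+|v-v'|)$. Dudley's entropy inequality [15] therefore bounds its expected supremum over $|x|\le2\sqrt\lambda$ by $C\sqrt{N\log\lambda}$. After rescaling,
$$\mathbb E\sup_{|x|\le2\sqrt N}\|\nabla^rH_\lambda(x)\|\le CN^{1-r/2}\lambda^{(r-5)/2}\sqrt{\log\lambda}.$$
The sum over $\lambda\ge h$ is $o(N^{1-r/2})$. Thus $H$ is $C^2$ on this ball, and the product rule gives the claim about $U$.

*The posterior without the mask.* For $v\in\mathbb R^q$, with $v_0=0$,
$$\Big|\sum_{i\ge1}v_ik_i\Big|^2=\sum_i\lambda_i(v_i-v_{i-1})^2\ge h^8|v|^2/q^2.$$
Under the standard Gaussian measure $\gamma$, the vector of all angles $\vartheta_{j,i}$ therefore has covariance at least $hI$. By its Fourier series, its density modulo $2\pi$ differs from the uniform density by a relative error at most $(1+3e^{-h/2})^{qM}-1=o(1)$.

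Under the measure proportional to $e^{-f}\gamma$, the angles are consequently within $o(1)$ in total variation of independent variables with density proportional to $e^{-\delta\cos\vartheta}$. Each such variable has $\mathbb Ee^{\mathrm i\vartheta}=-\delta/2+O(\delta^3)$. For these independent angles,
$$\mathbb E\,\Xi\le\sigma^{-2}(2R)^q\big(C\mu^2q^2\delta^4+m^{-1}\big)=o(1).$$
Let $\pi'\propto e^{-\chi_0f}\gamma$. Since $\gamma(\chi_0\ne1)\le e^{-N/C}$ and $|f|\le N^{o(1)}$, we conclude that $\pi'(\psi\ne1)=o(1)$.

*Adding the mask.* Write $K_0=K(x,x)=o(N)$. Two independent draws from $\pi'$ are at distance at least $\sqrt N$, except with probability $e^{-N/C}$. At such distances $K\le Ne^{-h/2}$. Hence $\iint e^K\,d\pi'd\pi'=1+o(1)$.

The random variable $\int_{\{\chi_0=1\}}e^{-H-K_0/2}\,d\pi'$ thus has mean $1-o(1)$ and second moment at most $1+o(1)$, so it tends to $1$ in probability. On the other hand,
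$$\mathbb E\int_{\{\psi\ne1\}}e^{-\chi_0H-K_0/2}\,d\pi'\le\pi'(\psi\ne1)=o(1).$$
The ratio of the second integral to the first bounds $\pi_U(\psi\ne1)$. $\square$

## Appendix B. Proofs of the main results

**Proof of Lemma 2.1.** Choose $s$ odd, smooth and bounded, with $0\le s'\le3a+1$ and $|s''|\le\eta/2$, and equal to $(3a+1)z$ on an interval about zero. By dominated convergence, if this interval is long enough, the density proportional to $e^{-z^2/2+s(z)}$ has mean at least $3a$. The Hessian bound holds when $c$ is small.

Under $\pi_{V_1}$, the marginal $\pi_U$ is reweighted by $\int e^{-z^2/2}\cosh(\psi s(z))\,dz$, which increases with $\psi$. So $\{\psi=1\}$ still has probability at least $0.99$. The conditional mean of $Z$ is always nonnegative. Therefore $\mathbb E_{\pi_{V_1}}Z>2a$, whereas $\mathbb E_{\pi_{V_0}}Z=0$.

Run the algorithm on both potentials with the same random seed. With probability at least $1/2$ both predictions are correct, and hence different. Wherever $\psi=0$ we also have $\nabla\psi=0$, so the two runs agree until they evaluate a point with $\psi>0$. $\square$

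### B.1. The information seen by an algorithm

We use the notation of Appendix A. Fix a deterministic algorithm that evaluates $H+f$ and its gradient at $Q$ distinct, adaptively chosen points with $|x_s|\le2\sqrt N$. All estimates below are uniform over such algorithms. Put $u_s=x_s/\sqrt N$ and $S_t=\operatorname{span}(x_1,\dots,x_t)$. Let $P_t$ be the orthogonal projector onto $S_t^\perp$.

Let $\mathbb P$ be the joint law of the blocks and the transcript. Let $\mathbb P_0$ be their joint law when the algorithm evaluates $H$ alone. Under $\mathbb P_0$, the blocks are independent of the transcript.

We apply Gaussian conditioning to the isotropic field $H$, as in [3]. Its values and gradients at distinct points have a nonsingular covariance matrix, because its spectral density is positive. Differentiating (A.2) shows that, for $v,v'\perp S_t$ and $s,s'\le t$,
$$\operatorname{Cov}(\partial_vH(x_s),\partial_{v'}H(x_{s'}))=\langle v,v'\rangle\,\Sigma_{ss'},\qquad\Sigma_{ss'}=\sum_{\lambda\ge h}\lambda^{-4}e^{-\lambda|u_s-u_{s'}|^2/2}.$$
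These derivatives are uncorrelated with the values, and with the derivatives along $S_t$, at $x_1,\dots,x_t$.

Let $w=(w_{ts})$ be the inverse of the lower-triangular Cholesky factor of $\Sigma$. Its $t$th row depends only on $x_1,\dots,x_t$, and
$$\sum_{s,s'}w_{ts}w_{ts'}\Sigma_{ss'}=1.\tag{B.1}$$
Each query is a function of earlier answers, so conditional laws can be computed as if the points were fixed. The standardized innovation of answer $t$ has two parts:

- The vector $y_t=P_t\sum_sw_{ts}G_s$, where $G_s$ is the gradient returned at $x_s$.
- At most $t+1$ scalars $y_{t,\alpha}$, coming from the value and the derivatives along $S_t$. Each is a linear functional $\mathcal L_{t,\alpha}$ of the evaluated function. It is determined by $x_1,\dots,x_t$ and has unit variance with respect to $K$.

Under $\mathbb P_0$, given the past, these parts are independent standard Gaussians, with $y_t$ supported on $S_t^\perp$. Adding $f$ shifts their means. Write
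$$b_{j,t}=-\delta\sum_{i=1}^qk_i\sum_sw_{ts}\sin\vartheta_{j,i}(x_s),\qquad v_t=\sum_jA_j^\top b_{j,t}=\sum_sw_{ts}\nabla f(x_s).$$
Then
$$\log\frac{d\mathbb P}{d\mathbb P_0}=\sum_t\Big(\langle y_t,v_t\rangle-\tfrac12|P_tv_t|^2\Big)+\sum_{t,\alpha}\Big(y_{t,\alpha}\mathcal L_{t,\alpha}f-\tfrac12(\mathcal L_{t,\alpha}f)^2\Big).\tag{B.2}$$

The weights $w_{ts}$ can be arbitrarily large when queries nearly coincide. The next lemma controls their effect. Its first part uses a leverage argument for sparse exponential sums, in the spirit of [10].

A *$\rho$-cluster* is a connected component of the graph that joins points $u_s$ at distance at most $\rho$. Its diameter is at most $Q\rho$. We choose a representative point $u_c$ in each cluster $c$.

**Lemma B.1 (Bounds on the weights).** *For every $t$, the following hold.*

*(i) For every real vector $k$,*
$$\Big|\sum_sw_{ts}e^{\mathrm i\langle k,u_s\rangle}\Big|\le h^5(1+|k|)^4.$$

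*(ii) If $0<\rho\le1$, $c$ is a $\rho$-cluster, and $F$ is entire on the complexification of $S_Q$, then*
$$\Big|\sum_{s\in c}w_{ts}F(u_s)\Big|\le h^6\rho^{-4}\sup_{|u-u_c|\le h^{1/4}\rho}|F(u)|,$$
*where the supremum is over complex $u$.*

*Proof.* (i) Denote the sum by $\widehat w(k)$. For any vector $\xi$, the sequences $r\mapsto\sum_sc_se^{\mathrm ir\langle\xi,u_s\rangle}$ form a shift-invariant space of dimension at most $Q$. Restrict this space to $2Q$ consecutive integers. Its orthogonal projector has a diagonal entry at most $1/2$, so that coordinate carries at most half the squared norm of any sequence in the space. By shifting,
$$|\widehat w(k)|^2\le\sum_{0<|r|\le2Q}|\widehat w(k+r\xi)|^2.\tag{B.3}$$

Take $\xi\sim\mathcal N(0,\omega^2I)$ with $\omega=\lceil h(1+|k|)\rceil$. Every summand of $\Sigma$ is positive semidefinite, so (B.1) gives $\mathbb E|\widehat w(r\xi)|^2\le(r\omega)^8$. Shifting $r\xi$ by $k$ changes its law by at most $1/h$ in total variation. Thus
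$$\mathbb P\big(|\widehat w(k+r\xi)|^2>h(r\omega)^8\big)\le2/h.$$
Since $8Q<h$, some $\xi$ avoids all these events. Then (B.3) is at most $4Qh(2Q\omega)^8\le h^{10}(1+|k|)^8$.

(ii) For a function $v$ on the query points, define
$$\|v\|_*=\inf\Big\{\int(1+\rho|k|)^4\,d|\zeta|(k):\ v(u_s)=\int e^{\mathrm i\langle k,u_s\rangle}d\zeta(k)\text{ for all }s\Big\},$$
where $\zeta$ ranges over complex measures. This norm is submultiplicative. By (i), $|\sum_sw_{ts}v(u_s)|\le h^5\rho^{-4}\|v\|_*$.

A uniform unit vector $e\in S_Q$ satisfies $\mathbb P(|\langle e,v\rangle|<\theta|v|)\le\theta\sqrt Q$ for $v\in S_Q$. By a union bound, projection on some $e$ shrinks no pairwise distance by more than a factor $Q^3$. Put $r=\rho/Q^3$. Take the indicator of the $r/2$-neighborhood of the projected cluster and mollify it at radius $r/2$. The result represents $\mathbf 1_c$. The neighborhood has length at most $Qr$, so Fourier inversion gives
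$$\|\mathbf 1_c\|_*\le CQ(\rho/r)^4=CQ^{13}.$$

Use orthonormal coordinates on $S_Q$. On $c$, each coordinate of $u-u_c$ agrees with a function of norm at most $C_1Q\rho$. To obtain one, rescale a fixed smooth compactly supported function that is the identity on $[-1,1]$.

Now expand $F$ at $u_c$ and apply Cauchy's estimates on the polydisc of radius $2C_1Q^2\rho$. This gives
$$\|\mathbf 1_cF\|_*\le CQ^{13}\big(1-\tfrac1{2Q}\big)^{-Q}\sup|F|.$$
The polydisc lies in the stated ball, and $Q=h^{o(1)}$. $\square$

### B.2. Decoupling and the response formula

Let $\widehat y_t$ be the normalized component of $y_t$ orthogonal to $x_1,\dots,x_t,y_1,\dots,y_{t-1}$. These vectors are orthonormal. Define
$$Y_{j,t}=\Gamma_j\widehat y_t,\qquad\bar b_{j,t}=b_{j,t}\,\mathbf 1\{\|\Gamma_j|_{S_t}\|\le h\},$$
$$D_j=\exp\sum_t\Big(\langle Y_{j,t},\bar b_{j,t}\rangle-\tfrac12|\bar b_{j,t}|^2\Big).$$
Apply Lemma B.1(i) to the projections of $\Gamma_j^\top k_i$ on $S_t$. It gives
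$$|b_{j,t}|\le\delta h^{O(p)}\big(1+\|\Gamma_j|_{S_t}\|\big)^4,\qquad\Big(\sum_t|\bar b_{j,t}|^2\Big)^{1/2}\le\beta,\tag{B.4}$$
for a deterministic $\beta=\delta h^{O(p)}=o(1/h)$.

Condition on the transcript under $\mathbb P_0$. The vector $Y_{j,t}$ is standard Gaussian. It is independent of the phases and of the restriction of $\Gamma_j$ to $\operatorname{span}(x_{\le t},\widehat y_{<t})$. Those variables determine $\bar b_{j,t}$ and all earlier factors of $D_j$. Hence $D_j$ has conditional mean $1$ and conditional second moment at most $e^{\beta^2}\le e$.

It follows that $d\widetilde{\mathbb P}=\prod_jD_j\,d\mathbb P_0$ defines a probability measure. Under $\widetilde{\mathbb P}$, the transcript keeps its $\mathbb P_0$ law, and the blocks are independent given the transcript.

**Lemma B.2 (Decoupling).** *The total variation distance between $\mathbb P$ and $\widetilde{\mathbb P}$ is $o(1)$.*

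*Proof.* Under $\mathbb P_0$, each of
$$A_jy_t-Y_{j,t},\qquad A_jP_tA_{j'}^\top-\mathbf 1_{j=j'}I,\qquad\mathcal L_{t,\alpha}f_j\tag{B.5}$$
has second moment at most $N^{-1+o(1)}$.

- For the first, $\mathbb E_0|y_t-\sqrt N\,\widehat y_t|^2\le CQ$, and $A_j$ is independent of this vector.
- For the second, each entry has conditional bias at most $Q/N$ and conditional variance at most $2/N$.
- For the third, $f_j$ has covariance $\frac{\delta^2}2\sum_ie^{-|k_i|^2|x-x'|^2/(2N)}$. By (A.2), this kernel is dominated by $q\delta^2h^{O(p)}K/N$, and hence by $K/N$.

Each quantity in (B.5) therefore exceeds $N^{-1/4}$ with $\mathbb P_0$-probability at most $N^{-1/2+o(1)}$. It involves only the transcript and at most two blocks. By Cauchy–Schwarz and the second-moment bound on $D_j$, its $\widetilde{\mathbb P}$-probability of doing so is at most $N^{-1/4+o(1)}$.

There are $N^{o(1)}$ such quantities, so all of them are at most $N^{-1/4}$ with $\widetilde{\mathbb P}$-probability $1-o(1)$. Since $\mathbb P_0(\|\Gamma_j|_{S_Q}\|>h)\le e^{-h}$, we may likewise assume that $b=\bar b$ for all blocks. We may also assume that all $|y_{t,\alpha}|\le\log N$.

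On this event, (B.2) differs from $\sum_j\log D_j$ by at most $N^{-1/4+o(1)}$. Thus $d\mathbb P/d\widetilde{\mathbb P}\to1$ in $\widetilde{\mathbb P}$-probability. The total variation distance, which equals $\widetilde{\mathbb E}(1-d\mathbb P/d\widetilde{\mathbb P})_+$, tends to zero. $\square$

Define
$$W_{s's}=\sum_t\langle u_{s'},\widehat y_t\rangle w_{ts}.$$
A nonzero summand requires $s\le t<s'$, so $W$ is strictly lower triangular. For a query index $s_0$, put
$$\Psi_{s_0}(\lambda)=\sum_{s_1,\dots,s_q}\ \prod_{i=1}^qW_{s_{i-1}s_i}\,e^{-\lambda_i|u_{s_{i-1}}-u_{s_i}|^2/2}.\tag{B.6}$$

**Lemma B.3 (Response formula).** *For a block $j$ with frequencies $\lambda$, uniformly over transcripts,*
$$\widetilde{\mathbb E}\big[g_j(x_{s_0})\mid\text{transcript}\big]=\mu\Big(\Psi_{s_0}(\lambda)\prod_{i=1}^q(-\lambda_i)+O(\delta^{1/2})\Big).$$

*Proof.* Fix the transcript and drop the index $j$. We must compute $\mathbb E[g(x_{s_0})D]$ under the original law of the block. Stack the $Y_t$ and the $\bar b_t$ into vectors in $\mathbb R^{qQ}$. In terms of the Hermite tensors $\mathrm{He}_r$,
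$$D=\sum_{r\ge0}\langle\mathrm{He}_r(Y),\bar b^{\otimes r}\rangle/r!.$$

Apply Cauchy's estimates to $\zeta\mapsto\exp(\zeta\langle Y,\bar b\rangle-\zeta^2|\bar b|^2/2)$ on the circle $|\zeta|=1/(h\beta)$. The terms with $r>q$ have total absolute value at most $2(h\beta)^{q+1}e^{1+|Y|/h}$. The expectation of this bound is at most $\delta^{q+1}h^{O(pq)}=o(|\mu|\delta^{1/2})$.

The terms with $r<q$ vanish on averaging over the phases, because at least one of the $q$ phases in $g$ is left unmatched.

In the term $r=q$, we may replace $\bar b$ by $b$. They differ with probability at most $e^{-h}$. By (B.4), both versions of the term have second moment at most $(CqQ)^{Cq}=N^{o(1)}$. The replacement therefore costs less than any power of $1/N$.

Write $g(x_{s_0})=\operatorname{Re}\exp(\mathrm i\sum_i\phi_i-\mathrm i\langle k_0,\Gamma u_{s_0}\rangle)$. The coefficient of $e^{-\mathrm i\phi_i}$ in $b_t$ is
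$$b_t^{(i)}=-\frac{\mathrm i\delta}2\,k_i\sum_sw_{ts}e^{-\mathrm i\langle k_i,\Gamma u_s\rangle}.$$
After averaging over the phases, the remaining term is the real part of
$$\mathbb E\Big[e^{-\mathrm i\langle k_0,\Gamma u_{s_0}\rangle}\big\langle\mathrm{He}_q(Y),\,b^{(1)}\otimes\cdots\otimes b^{(q)}\big\rangle\Big].$$
Integrate by parts $q$ times in $Y$, using $\partial(\Gamma u_s)/\partial Y_t=\langle u_s,\widehat y_t\rangle I$. The result is
$$\sum_{s_1,\dots,s_q}\ \prod_{i=1}^q\Big(-\frac\delta2\sum_{i'=0}^q\langle k_i,k_{i'}\rangle W_{s_{i'}s_i}\Big)\ \mathbb E\exp\Big(-\mathrm i\sum_{i=0}^q\langle k_i,\Gamma u_{s_i}\rangle\Big).$$

A nonzero term in the expanded product assigns to each $i$ an index $i'$ with $|i-i'|\le1$ and $s_{i'}>s_i$. For $i=q$ this forces $i'=q-1$. Descending induction then forces $i'=i-1$ for every $i$. The product therefore equals $\mu\prod_i(-\lambda_i)W_{s_{i-1}s_i}$.

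Finally,
$$\sum_{i=0}^qk_i\otimes u_{s_i}=\sum_{i=1}^q\sqrt{\lambda_i}\,e_i\otimes(u_{s_i}-u_{s_{i-1}}).$$
So the Gaussian expectation equals the product of exponentials in (B.6). $\square$

### B.3. A rank obstruction

**Lemma B.4 (Some type is missed).** *For every transcript and every $s_0$, there is a type whose frequencies satisfy*
$$\Big|\Psi_{s_0}(\lambda)\prod_i(-\lambda_i)-1\Big|\ge3\delta^{1/4}.$$

*Proof.* For $0\le l\le p$, put $\rho_l=h\Lambda_l^{-1/2}$, so that $\rho_{l-1}=h^{-4}\rho_l$. Call the $\rho_l$-clusters the *clusters of level $l$*. They form nested partitions of the queries.

*Step 1: simplifying the kernels.* Let $\kappa_i(u,u')=e^{-\lambda_i(u-u')^2/2}$, where the square is extended bilinearly to complex vectors. Let $l=l(i)$. For each pair of level-zero clusters, define an approximation $\widetilde\kappa_i$ as follows.

If they lie in different clusters of level $l$, set $\widetilde\kappa_i=0$. Otherwise, let $c'$ and $c''$ be the clusters of level $l-1$ that contain them. With $d=|u_{c'}-u_{c''}|$, set
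$$\widetilde\kappa_i(u,u')=e^{-\lambda_id^2/2}\sum_{r<J}\frac1{r!}\Big(-\frac{\lambda_i}2\big((u-u')^2-d^2\big)\Big)^r.$$

Let $u,u'$ range over the complex balls of radius $h^{1/4}\rho_0$ about the representatives of the two level-zero clusters. In the first case, $\operatorname{Re}(u-u')^2\ge\rho_l^2/2$, so $|\kappa_i|\le e^{-h^2/2}$. In the second case,
$$\frac{\lambda_i}2\big|(u-u')^2-d^2\big|\le CR\Lambda_lQh^{1/4}\rho_l\rho_{l-1}\le\frac1h.$$
In both cases, for every type, $|\kappa_i|\le2$, $|\widetilde\kappa_i|\le2$ and $|\kappa_i-\widetilde\kappa_i|\le2h^{-J}$.

Let $\widetilde\Psi$ be (B.6) with each $\kappa_i$ replaced by $\widetilde\kappa_i$. Expand the definition of $W$, and split each sum over $s_i$ into level-zero clusters. This produces at most $Q^{2q}$ terms. The linear factors $\langle u,\widehat y_t\rangle$ are bounded by $3$ on the complex balls. Applying Lemma B.1(ii) successively in the $q$ variables gives
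$$|\Psi_{s_0}-\widetilde\Psi|\prod_i\lambda_i\le Q^{2q}(h^6\rho_0^{-4})^q\,q\,6^qh^{-J}\prod_i\lambda_i\le h^{-J+O(pq)}\le\delta^{1/2}.\tag{B.7}$$

*Step 2: counting dimensions.* We attach to each cluster $c$ of level $l$ a translation-invariant space $\mathcal W_c$ of functions of $2^l-1$ variables. At level zero it is the space of constants. At higher levels, set
$$\mathcal W_c=\sum_{c',c''}\mathcal W_{c'}\otimes\operatorname{span}\big\{\lambda^re^{-\lambda|u_{c'}-u_{c''}|^2/2}:r<J\big\}\otimes\mathcal W_{c''},$$
where $c'$ and $c''$ range over the clusters of level $l-1$ inside $c$.

The first $2^l-1$ terms of the sequence $l(i)$ consist of two copies of its first $2^{l-1}-1$ terms, separated by one entry $l$. By induction, a path with these levels and a nonzero product of kernels $\widetilde\kappa_i$ stays in one cluster $c$ of level $l$, and its product belongs to $\mathcal W_c$. Hence $\widetilde\Psi\in\mathcal W_{c_*}$, where $c_*$ is the cluster of level $p$ containing $u_{s_0}$.

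Restrict $\mathcal W_c$ to the grid $\lambda_i\in\Lambda_{l(i)}\{1,\dots,R\}$. Let $\theta_c$ be the dimension of the restricted space divided by the number $R^{2^l-1}$ of grid points. Then
$$\theta_c\le\min\Big\{1,\ \frac JR\Big(\sum_{c'}\theta_{c'}\Big)^2\Big\}\le\sqrt{\frac JR}\ \sum_{c'}\theta_{c'},$$
since $\min\{1,y^2\}\le y$ for $y\ge0$. There are at most $Q$ clusters of level zero. By (A.1),
$$\theta_{c_*}\le Q(J/R)^{p/2}<1.$$

For $\alpha,\alpha'\in\{1,\dots,R\}^q$, let $\lambda(\alpha+\alpha')$ denote the frequencies of the type $\alpha+\alpha'$. Consider the square matrix
$$\mathsf M_{\alpha\alpha'}=\widetilde\Psi\big(\lambda(\alpha+\alpha')\big)\prod_i(-\Lambda_{l(i)}).$$
By translation invariance, its columns lie in the restriction of $\mathcal W_{c_*}$ to the grid. So $\mathsf M$ is singular.

*Step 3: comparing with the target.* Let $\mathsf C=[1/(r+r')]_{r,r'=1}^R$. Cauchy's inversion formula gives
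$$|(\mathsf C^{-1})_{rr'}|=\frac{\gamma_r\gamma_{r'}}{r+r'},\qquad\gamma_r=\frac{(R+r)!}{r!\,(r-1)!\,(R-r)!}\le R\,9^R.$$
The least singular value of $\mathsf C^{\otimes q}$ is therefore at least $e^{-CRq}\ge h^{-Cq}$.

Since $\mathsf M$ is singular, some entry of $\mathsf M-\mathsf C^{\otimes q}$ has absolute value at least $R^{-q}h^{-Cq}\ge4\delta^{1/4}$. Multiply this entry by $\prod_i(\alpha_i+\alpha_i')\ge1$. For the corresponding type we obtain $|\widetilde\Psi\prod_i(-\lambda_i)-1|\ge4\delta^{1/4}$. Inequality (B.7) completes the proof. $\square$

### B.4. Completion of the lower bound

**Proof of Theorem 2.2.** Suppose that an algorithm of cost at most $Q$ $a$-predicts the QoI on $\mathcal V_n(\eta)$. Form $V_0$ and $V_1$ from (2.3) and (A.3). Both equal the standard quadratic near the origin. By Lemma A.1, with probability $1-o(1)$ the hypotheses of Lemma 2.1 hold with $\eta/2$ in place of $\eta$, and both potentials belong to $\mathcal V_n(\eta)$. The run on $V_0$ must therefore evaluate a point with $\psi>0$ with probability at least $1/2-o(1)$.

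Fix the random seed. An evaluation of $V_0$ can be simulated with one evaluation of $H+f$. Queries with $|x|>2\sqrt N$ need no simulation and have $\psi(x)=0$. After discarding repeated points and padding to $Q$ queries, we are in the setting of Section B.1.

Under $\widetilde{\mathbb P}$, given the transcript, $T_\nu(x_s)$ is an average of $m$ independent variables in $[-1,1]$. By Chebyshev's inequality, all these averages lie within $\sigma/2$ of their conditional means, except with probability at most
$$\frac{4Q(2R)^q}{m\sigma^2}=o(1).$$
Lemmas B.3 and B.4 then give, for every $s$, a type with $|T_\nu(x_s)-\mu|\ge2\sigma$. Hence $\Xi(x_s)\ge4$ and $\psi(x_s)=0$ for every $s$.

By Lemma B.2, the same holds under $\mathbb P$ with probability $1-o(1)$, uniformly in the seed. This is a contradiction. $\square$

**Proof of Corollary 2.3.** Choose $0<\eta\le1/2$ with $(1+\eta)/(1-\eta)\le\kappa$. A dilation maps $\mathcal V_n(\eta)$ into the stated class. After undoing the dilation, an approximate sample of the first coordinate is a $5$-prediction, as noted in Section 2.1. Apply Theorem 2.2. $\square$

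### B.5. The reduction to sampling

This subsection is independent of Appendix A.

**Proof of Theorem 2.4.** *Step 1: discretization.* Let $\tau$ be the precision of the predictor, and consider $V_0=z^2/2+\sum_jU_j(x_j)$. The gradients are uniformly Lipschitz and vanish at the origin. We can therefore fix a finite grid $\mathcal X\subset\mathbb R^n$ containing $0$, a finite set of rounded answers, and a tolerance $\tau'>0$ such that the following procedure answers any admissible query to $V_0$ within $\tau$.

Move each $x_j$ to the nearest grid point. Obtain a $\tau'$-accurate answer for $U_j$ there, round it, and assemble the results.

Take the grid so fine that this answer is also $\tau$-accurate for every member of $\mathcal F^m(\eta)$ that has the same value and gradient as $V_0$ at the rounded query. From now on, all queries and answers are the rounded ones.

An *instance* consists of a potential $U\in\mathcal F$, a deterministic rule for giving $\tau'$-accurate answers, and a $B$-Lipschitz function $g:\mathbb R^n\to[0,1]$. The *loss* of a sampler on this instance is $\mathbb Eg(\widehat{\boldsymbol X})-\mathbb E_{\pi_U}g$. We first show that, for every finitely supported distribution on instances, some sampler has average loss at most $\varepsilon$.

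*Step 2: a successful query.* Draw $m$ independent instances. Lasry–Lions regularization [11], followed by mollification, approximates each $g_j$ uniformly within $\varepsilon/4$ by a $C^2$ function $\widetilde g_j$ with
$$0\le\widetilde g_j\le1,\qquad|\nabla\widetilde g_j|\le B,\qquad\|\nabla^2\widetilde g_j\|\le8B^2/\varepsilon.$$
Set
$$S(x)=\frac1m\sum_j\big(\widetilde g_j(x_j)-\mathbb E_{\pi_{U_j}}\widetilde g_j\big),\qquad\psi=\chi(S/\varepsilon),$$
where the smooth cutoff $\chi$ equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. Then $|\nabla\psi|\le CB/(\varepsilon\sqrt m)$ and $\|\nabla^2\psi\|\le CB^2/(\varepsilon^2m)$. Under the product posterior, $S$ has mean zero and variance at most $1/(4m)$.

By (2.6), all hypotheses of Lemma 2.1 hold unless $\psi(0)>0$. Count the origin as query number zero. By Step 1, the coupling in the proof of that lemma applies to the rounded queries. So with probability at least $1/2$, some query $x^t$ with $0\le t\le Q$ has $S(x^t)<\varepsilon/4$. We can therefore fix a seed and an index $t$ for which
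$$\mathcal E=\{S(x^t)<\varepsilon/4\}$$
has probability at least $1/(2Q+2)$.

*Step 3: one real copy.* For $1\le r<t$, let $a_{j,r}$ be the answer of copy $j$ in round $r$. Append a last round in which $a_{j,r}$ is the $j$th instance itself. Let $P$ be the law of all these variables, and let $P'=P(\cdot\mid\mathcal E)$.

Specifying a history imposes a separate condition on each instance. Under $P$, the variables of each round are therefore independent across $j$, given the past. The chain rule and the superadditivity of relative entropy with respect to a product measure give
$$\sum_j\sum_r\mathbb E_{P'}\operatorname{KL}\big(P'(a_{j,r}\mid\text{past})\,\big\|\,P(a_{j,r}\mid\text{past})\big)\le\operatorname{KL}(P'\|P)\le\log(2Q+2).\tag{B.8}$$

The sampler chooses $j$ uniformly and uses its real oracle as copy $j$. In each round it obtains $a_{j,r}$ from that oracle, and then draws the other answers from $P'(\cdot\mid\text{past},a_{j,r})$. If this conditional law is undefined, it stops and outputs $0$. Otherwise it continues and finally outputs $x_j^t$. It uses at most $Q$ evaluations.

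Let $P_j$ be the law of this process, extended to the last round for the analysis. The simulated answers reveal nothing about the real instance beyond its own answers. Thus $a_{j,r}$ has conditional law $P(\cdot\mid\text{past})$ under $P_j$. It follows that $\operatorname{KL}(P'\|P_j)$ is exactly the $j$th summand in (B.8).

By Pinsker's and Jensen's inequalities, the average loss computed with $\widetilde g$ is at most
$$\mathbb E_{P'}S(x^t)+\sqrt{2\log(2Q+2)/m}\le\varepsilon/2.$$
The average loss computed with $g$ is therefore at most $\varepsilon$.

*Step 4: minimax.* There are finitely many deterministic samplers of cost at most $Q$ that use rounded answers and have queries and output in $\mathcal X$. For any finite set of instances, von Neumann's minimax theorem gives a mixture of these samplers with loss at most $\varepsilon$ on each instance. The simplex of mixtures is compact, so one mixture works for all instances.

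Kantorovich duality for the metric $\min\{1,B|x-x'|\}$ now yields (2.7). Randomized answering rules are mixtures of deterministic ones, so they are covered as well. $\square$

**Proof of Corollary 2.5.** Take $\mathcal F=\mathcal V_n(\eta)$, so that $\mathcal F^m(\eta'-\eta)\subset\mathcal V_{mn+1}(\eta')$. Apply Theorem 2.4 with accuracy $\varepsilon/2$ and $B=\sqrt{2n}/\varepsilon$. Since $Q$ is polynomially bounded, $m=\lceil C'n/\varepsilon^4\rceil$ satisfies (2.6) for a large constant $C'$.

Add independent $\mathcal N(0,B^{-2}I)$ noise to the output. By (2.7), the result is within $\varepsilon/2$ in total variation of $\pi_U*\mathcal N(0,B^{-2}I)$.

Because $\nabla^2U\preceq2I$ and $\mathbb E_{\pi_U}\nabla U=0$, the relative entropy between $\pi_U$ and its translate by $v$ is at most $|v|^2$. Pinsker's inequality then bounds the total variation distance between $\pi_U$ and its convolution by $\sqrt{n/2}/B=\varepsilon/2$. $\square$
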